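# Sharp Error Rates for Off-Policy Evaluation with Diffusion Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional diffusion Schrödinger bridge (CDSB) estimator evaluates a policy by simulating each transition of a Markov decision process with a learned, time-discretized bridge. Its existing error bound is $O(H^2(\epsilon+\sqrt{dh}))$, where $H$ is the horizon, $d$ the dimension, $h$ the step size and $\epsilon$ the $L^2$ error of the learned drift. That bound is stated for Lipschitz bridge drifts and any bounded reference drift. For the same estimator and the same class of drifts, we prove the rate
$$\widetilde O\big(H^{3/2}(\epsilon+d^{1/6}h^{2/3})\big),$$
with a remainder that vanishes faster than every power of $dh$. A lower bound shows that the exponents $3/2$, $1/6$ and $2/3$ are optimal. Path-space comparison cannot give this rate: the path laws can be at Kullback–Leibler divergence $h^{2/3}$, which yields only $h^{1/3}$. If the reference drift also has two controlled derivatives, the rate improves to $H^{3/2}(\epsilon+\sqrt d\,h)$, and this too is optimal. Neither result requires the reference drift to be linear or a gradient, or the learned drift to be continuous.

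## 1 Introduction

Off-policy evaluation (OPE) asks for the value of one policy when the available data were produced by another. A model-based method learns the transition kernels and runs the target policy in the learned model. On a continuous state space of high dimension, a conditional generative model is a natural way to represent these kernels.

The paper *Schrödinger Bridge to Bridge Generative Diffusion Method to Off-Policy Evaluation*, cited below as [SB], uses a diffusion Schrödinger bridge for this purpose. Its main theorem states that the resulting CDSB estimator satisfies
$$|\widehat V^\pi-V^\pi|\lesssim R_{\max}\tau^2H^2\big(\epsilon+M^3L^{3/2}T\sqrt{dh}+LMmh\big)\sqrt T. \tag{1}$$
Here $\tau$ bounds the policy density, $M$ bounds the reference drift $f$, $L$ is the Lipschitz constant of the two bridge drifts, $m$ is a moment bound and $T$ is the diffusion time.

The proof of (1) compares path laws by Girsanov's theorem. One of its steps uses the Ornstein–Uhlenbeck transition formula, which is unavailable for a general bounded $f$. We show that the path-space estimate is false in that generality. The error of the estimator is nevertheless smaller than (1) asserts. Freezing the drift creates an error that is mostly a rapidly oscillating gradient, and the noise removes most of its effect on the generated state.

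**Contributions.** First, for bounded reference drifts we replace $\tau^2H^2(\epsilon+\sqrt{dh})$ by $H^{3/2}(\epsilon+d^{1/6}h^{2/3})$, up to a logarithm and a rapidly vanishing remainder. Second, for regular reference drifts we prove the rate $H^{3/2}(\epsilon+\sqrt d\,h)$, with no logarithm and no remainder. Third, we construct decision processes on which the estimator attains each rate.

### 1.1 Related Work

**Off-policy evaluation.** The factor $H^2$ in (1) comes from adding total variation errors over the stages. Adding squared Hellinger distances instead is a known way to reduce horizon dependence; see Foster et al. (2024) and Wang et al. (2024). We use that idea. The new work is the Hellinger bound for a single bridge and the matching examples.

**Schrödinger bridges.** De Bortoli et al. (2021) and Chen et al. (2022) develop bridges as generative models. Recent discretization results treat the Schrödinger–Föllmer sampler, which has a Brownian reference and a point mass as prior. Kaneko and Nakano (2026) obtain order $h^{1/2}$ in total variation without a Lipschitz constant. Wang and Zhang (2026) obtain $O(dh|\log h|)$ for an exact drift with three bounded derivatives.

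**Diffusion samplers.** The Girsanov analysis behind (1) is due to Chen et al. (2023). For denoising diffusion models with $N$ steps, Li and Yan (2025) prove the rate $\widetilde O(d/N)$. Jiao et al. (2025) improve it to $\widetilde O(\sqrt d\min\{\sqrt d,L\}/N)$ under a relaxed Lipschitz condition. Theirs is the closest result to our first-order bound, and we share their idea of keeping the true marginals at the grid points. Chen et al. (2026a,b) obtain polylogarithmic dependence on the accuracy with different samplers. These analyses all use a linear noising process, whereas our reference process may be nonlinear.

**Euler schemes.** Mou et al. (2022) prove second-order relative entropy bounds for smooth drifts. Bencheikh and Jourdain (2022) prove order $1/2$ in total variation when a bounded measurable drift is itself discretized. Both concern a known drift. Testing a local error against the backward Kolmogorov equation, as we do, goes back to Talay and Tubaro (1990).

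## 2 Problem Formulation

**Symbols and notations.** The decision process has state space $\mathbb R^d$, a measurable action space, horizon $H$, transition kernels $P_i(\cdot|s,a)$, rewards $R_i(s,a)$ and a known initial law.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\langle\cdot,\cdot\rangle$ for the inner product. For a random variable, $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ and $\|U\|=\|U\|_2$. The Hellinger distance is defined by $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It satisfies
$$\mathrm{TV}\le\mathrm{Hel},\qquad \mathrm{Hel}^2\le2\,\mathrm{TV},\qquad \mathrm{Hel}^2\le\mathrm{KL}.$$
The constants $c,C$ and those hidden in $\lesssim$ are absolute. The class $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives.

**Problem setup.** The value of the target policy $\pi$ is $V^\pi=\mathbb E\sum_{i=1}^HR_i(s_i,a_i)$, where $a_i\sim\pi(\cdot|s_i)$ and $s_{i+1}\sim P_i(\cdot|s_i,a_i)$. The model-based estimator $\widehat V^\pi$ is the same expectation with estimates $\widehat P_i,\widehat R_i$ in place of $P_i,R_i$.

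## 3 The Conditional Diffusion Schrödinger Bridge Estimator

### 3.1 The Bridge for One Transition

Fix $(i,s,a)$ and put $p_{\rm data}=P_i(\cdot|s,a)$. The reference process has drift $f$ and unit diffusion coefficient on $[0,T]$. Let $\Psi,\widehat\Psi$ be the Schrödinger potentials of the bridge from $p_{\rm data}$ to a prior $p_{\rm prior}$.

We let time run in the direction of generation and set
$$F_t=-f(\cdot,T-t),\qquad u_t=\log\widehat\Psi(T-t,\cdot),\qquad \tilde u_t=\log\Psi(T-t,\cdot),$$
with $b=\nabla u$ and $\tilde b=\nabla\tilde u$. The Schrödinger system becomes
$$\partial_tu=-\tfrac12\Delta u-\tfrac12|b|^2-F\cdot b-\operatorname{div}F,\qquad \partial_t\tilde u=\tfrac12\Delta\tilde u+\tfrac12|\tilde b|^2-F\cdot\tilde b. \tag{2}$$
The bridge is the diffusion
$$dX_t=(F_t+b_t)(X_t)\,dt+dW_t,\qquad X_0\sim p_{\rm prior}. \tag{3}$$
Its density is $\rho_t=e^{u_t+\tilde u_t}$, and $\rho_T=p_{\rm data}$ (see Chen et al., 2022).

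We work with classical solutions: $F,u,\tilde u$ are smooth, and each spatial derivative of $F,b,\tilde b$ of positive order is bounded. This convention is qualitative. No derivative bound enters an estimate unless it is stated explicitly.

### 3.2 The Discretized Sampler

Let $h=T/N$ and $t_k=kh$. Training provides measurable vector fields $\hat b_k\approx b_{t_k}$, which depend on $(i,s,a)$. The sampler analysed in [SB, Appendix A.1] is
$$dY_t=\big(F_t(Y_t)+\hat b_k(Y_{t_k})\big)dt+dW_t\quad(t_k\le t<t_{k+1}),\qquad Y_0\sim p_{\rm prior}. \tag{4}$$
The CDSB estimator takes $\widehat P_i(\cdot|s,a)$ to be the law of $Y_T$.

### 3.3 Choice of Units

Suppose the diffusion coefficient is a constant $g$, the fields $b,\tilde b$ are $L$-Lipschitz and $|f|\le M$. Take $\Lambda\ge\max\{L,M^2/g^4,1/(g^2T)\}$, and multiply space by $\sqrt\Lambda$ and time by $\Lambda g^2$. In the new units $g=1$, $L\le1$, $M\le1$ and $T\ge1$.

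We use these units throughout. To return to the original ones, replace $(T,h,m)$ by $(\Lambda g^2T,\Lambda g^2h,\max\{\sqrt\Lambda\,m,\sqrt d\})$. The quantity $\epsilon\sqrt T$ of [SB] does not change.

## 4 Theoretical Analysis of the CDSB Estimator

Let $T\ge1$. We assume the following for every $(i,s,a)$.

1. The fields $b_t$ and $\tilde b_t$ are $1$-Lipschitz for all $t\in[0,T]$.
2. For some $m\ge\sqrt d$ and all $q\ge2$, $\|X_0\|_q\le m\sqrt q$ and $\|X_T\|_q\le m\sqrt q$.
3. The reference drift satisfies $|f|\le1$.
4. $|R_i|\le R_{\max}$ and $|\widehat R_i-R_i|\le\epsilon_R$.
5. $\frac1N\sum_{k<N}\mathbb E|\hat b_k(X_{t_k})-b_{t_k}(X_{t_k})|^2\le\epsilon^2$.

Assumptions 1, 3, 4 and 5 correspond to those of [SB]. The drift error is needed only on average over the grid and only for the drift used in generation. No condition is placed on $\pi$.

Assumption 2 replaces the second moment bound and the state space $[0,1]^d$ of [SB]. Compact support cannot be kept literally, because Assumption 1 makes $p_{\rm data}$ positive everywhere. Assumption 2 is stronger than a second moment bound and also covers the prior. It holds with $m=O(\sqrt d)$ for any law on the cube, for the standard Gaussian and for their convolutions.

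For the first-order result we replace Assumption 3 by the following.

3′. Either $|f|\le1$, $f$ is $1$-Lipschitz in space and $|\nabla\operatorname{div}f|\le m$; or $f(x,t)=-\lambda x$ with $0\le\lambda\le1$.

Define
$$\delta_1=T^{7/6}m^{1/3}h^{2/3}\sqrt{\log 2N}+\exp\!\big(-c\,(T^6m^2h)^{-2/9}\big),\qquad \delta_2=T^{5/2}mh,$$
where $c>0$ is a sufficiently small absolute constant.

**Theorem 4.1.** (i) Under Assumptions 1–5, for every $N\ge1$ and every target policy,
$$|\widehat V^\pi-V^\pi|\le H\epsilon_R+CR_{\max}H^{3/2}\big(\epsilon\sqrt T+\delta_1\big).$$
(ii) With Assumption 3′ in place of Assumption 3, the same bound holds with $\delta_2$ in place of $\delta_1$.

To compare this with (1), fix $T$ and take $m\asymp\sqrt d$. Both terms of $\delta_1$ are $O(\sqrt{dh})$, so part (i) implies the rate in (1) at every step size. The bound (1) is informative only when $dh\lesssim1$. Once $dh\log^{9/2}(2N)$ is below a small constant, the exponential term is at most $1/N$, and $\delta_1$ has order $d^{1/6}h^{2/3}\sqrt{\log 2N}$.

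The table gives the number of steps sufficient to make the discretization error at most $\eta R_{\max}H$.

| Bound | Reference drift | Steps per transition |
|---|---|---|
| (1) | bounded | $O(\tau^4dH^2\eta^{-2})$ |
| Theorem 4.1(i) | bounded | $\widetilde O(d+d^{1/4}H^{3/4}\eta^{-3/2})$ |
| Theorem 4.1(ii) | Assumption 3′ | $O(d^{1/2}H^{1/2}\eta^{-1})$ |

Theorem 4.1 follows from an estimate for one transition.

**Theorem 4.2.** (i) Under Assumptions 1, 2, 3 and 5,
$$\mathrm{Hel}\big(P_i(\cdot|s,a),\widehat P_i(\cdot|s,a)\big)\lesssim\epsilon\sqrt T+\delta_1.$$
(ii) With Assumption 3′ in place of Assumption 3, the same holds with $\delta_2$. If also $h\le1/2$, then
$$\mathrm{KL}\big(P_i(\cdot|s,a)\,\|\,\widehat P_i(\cdot|s,a)\big)\lesssim\epsilon^2T+\delta_2^2.$$

In part (i), the error from freezing the drift has size $(dh)^{1/3}$. Tested against gradients, it has the smaller size $d^{1/6}h^{2/3}$. We show that the second quantity controls the terminal law once the first is small.

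In part (ii), we follow the predicted endpoint $X_t+(t_{k+1}-t)b_t(X_t)$. Its diffusion matrix differs from the identity by $O(h)$, and integration by parts turns that difference into a drift of order $\sqrt d\,h$.

## 5 Worst-Case Examples

### 5.1 Setting and Result

**Theorem 5.1.** There are absolute constants $c,C>0$ with the following property. Let $T=1$, $H\ge2$, $d\ge C\log H$, $h=1/N$ and $\epsilon\ge0$.

(i) If $dh\le c$, there are a decision process, a Gaussian prior, a reference drift and learned drifts satisfying Assumptions 1–5 with $m=C\sqrt d$ and $\epsilon_R=0$, such that
$$|\widehat V^\pi-V^\pi|\ge cR_{\max}H\min\big\{1,\sqrt H\,(\epsilon+d^{1/6}h^{2/3})\big\}.$$

(ii) For every $N$, the same holds with $f=0$ and with $\sqrt d\,h$ in place of $d^{1/6}h^{2/3}$.

With exact rewards the error never exceeds $2R_{\max}H$. In this setting, therefore, Theorem 4.1(ii) is sharp up to a constant. Theorem 4.1(i) is sharp up to $\sqrt{\log 2N}$ when $dh\log^{9/2}(2N)$ is small.

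### 5.2 Origin of the Exponents

A bounded reference drift can have size $d^{-1/2}$ in each coordinate. If it oscillates at spatial scale $\ell$, it changes the log-density of a coordinate by $h/(\ell\sqrt d)$ within one step. Assumption 1 permits a change of order $\ell^2$. The two agree at $\ell^3=h/\sqrt d$.

We arrange for the change to vanish at every grid time, so the frozen drift never records it. Each coordinate then has error $\ell^2$, and $d$ coordinates have error $\sqrt d\,\ell^2=d^{1/6}h^{2/3}$. Appendix A.4 gives the proof. It also shows that the path-space KL divergence can have order $h^{2/3}$ in dimension one.

## 6 Conclusions

The worst-case discretization order of the CDSB estimator is $2/3$ for bounded reference drifts and $1$ for regular ones. The horizon factor is $H^{3/2}$ in both cases.

For bounded reference drifts we have not determined whether the logarithm is necessary, nor the sharp rate when $dh\log^{9/2}(2N)$ is large. Our lower bounds concern this estimator and do not restrict other samplers. As in [SB], the learning error $\epsilon$ is an input to the analysis.

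## References

[SB] Anonymous. Schrödinger Bridge to Bridge Generative Diffusion Method to Off-Policy Evaluation. Manuscript under double-blind review.

D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

O. Bencheikh and B. Jourdain. Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. *SIAM J. Numer. Anal.*, 2022.

S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.

F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

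T. Chen, G.-H. Liu and E. Theodorou. Likelihood training of Schrödinger bridge using forward-backward SDEs theory. ICLR, 2022.

V. De Bortoli, J. Thornton, J. Heng and A. Doucet. Diffusion Schrödinger bridge with applications to score-based generative modeling. NeurIPS, 2021.

K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 1994.

D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

Y. Jiao, Y. Zhou and G. Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025.

T. Kaneko and Y. Nakano. Total variation bounds for Schrödinger–Föllmer sampling of boundary-vanishing densities. arXiv:2611.02542, 2026.

G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR, 2025.

R. Liptser and A. Shiryaev. *Statistics of Random Processes I*, second edition. Springer, 2001.

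W. Mou, N. Flammarion, M. Wainwright and P. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. *Bernoulli*, 2022.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.

A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

X. Wang and X. Zhang. Total variation error bounds for Schrödinger–Föllmer samplers. arXiv:2611.12447, 2026.

Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

## A Appendix

Let $\mathbb P$ and $\widehat{\mathbb P}$ be the path laws of (3) and (4). Expectations are under $\mathbb P$ unless indicated otherwise, and norms of functions at time $t$ are taken in $L^q(\rho_t)$.

The field $\omega_t=\nabla\log\rho_t=b_t+\tilde b_t$ is $2$-Lipschitz. For $\rho=\rho_t$ and $\omega=\omega_t$, put
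$$\operatorname{div}_\rho U=\operatorname{div}U+\omega\cdot U,\qquad \mathcal G=\operatorname{div}_\rho\nabla,\qquad S_\sigma=e^{\sigma\mathcal G}.$$
Then $\int U\cdot\nabla\varphi\,d\rho=-\int\varphi\operatorname{div}_\rho U\,d\rho$, and $S_\sigma$ is a Markov semigroup that is symmetric in $L^2(\rho)$. The generator of (3) is $\mathcal L_t=\frac12\Delta+(F_t+b_t)\cdot\nabla$.

Every function differentiated below is smooth with derivatives of polynomial growth, and $X_t$ has all moments. This justifies the integrations by parts and the use of Itô's formula in expectation.

### A.1 Proof of Theorem 4.2

**Lemma 1 (Girsanov's theorem; Liptser and Shiryaev, 2001, Chapter 7).** For $j=1,2$, suppose that $dX_t=\alpha^j_t\,dt+dW^j_t$ under the path law $\mathbb P_j$, with a common initial law. Suppose that $\alpha^j$ is progressively measurable and $\int_0^T|\alpha_t^j|^2dt<\infty$ on every continuous path. Then the laws are equivalent and, with $\alpha=\alpha^2-\alpha^1$,
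$$\frac{d\mathbb P_2}{d\mathbb P_1}=\exp\Big(\int_0^T\alpha\cdot dW^1-\frac12\int_0^T|\alpha|^2dt\Big).$$
For a stopping time $\zeta\le T$, the KL divergence of $\mathbb P_1$ from $\mathbb P_2$ on $\mathcal F_\zeta$ is at most $\frac12\mathbb E_1\int_0^\zeta|\alpha|^2dt$.

#### Part (i)

We use Lemmas 3–5 of Appendix A.3. By Lemma 4, there is $\beta=CT^2m\ge\sqrt d$ such that $\|b_t\|_q\le\beta\sqrt q$ for all $t$ and all $q\ge2$. Put
$$\delta=\beta^{1/3}h^{2/3},\qquad \theta_t=b_{t_k}(X_{t_k})-b_t(X_t)\quad(t_k\le t<t_{k+1}).$$

**Lemma 2 (two sizes of the freezing error).** Suppose $\beta^2h\le1$. For all $q\ge2$ and $\varphi\in C_b^\infty$,
$$\|\theta_t\|_q\lesssim q(\beta^2h)^{1/3}, \tag{5}$$
$$\big|\mathbb E[\theta_t\cdot\nabla\varphi(X_t)]\big|\lesssim\delta\,\big(\|\nabla\varphi(X_t)\|+\|\nabla^2\varphi(X_t)\|\big). \tag{6}$$

*Proof.* Write $\theta_t=\theta'+\nabla\psi(X_t)$, where
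$$\theta'=b_{t_k}(X_{t_k})-b_{t_k}(X_t),\qquad\psi=u_{t_k}-u_t.$$
Note that $\beta h=\delta(\beta^2h)^{1/3}\le\delta$.

*The term $\theta'$.* For $r\in[t_k,t]$, equation (3) gives
$$\|X_t-X_r\|_q\lesssim\beta\sqrt{hq}. \tag{7}$$
Since $b_{t_k}$ is $1$-Lipschitz, $\theta'$ satisfies (5).

Let $\phi_r(x)=\mathbb E[\nabla\varphi(X_t)\mid X_r=x]$. Then $\mathbb E[\theta'\cdot\nabla\varphi(X_t)]$ is the value of $\mathbb E[(b_{t_k}\cdot\phi_r)(X_r)]$ at $r=t_k$ minus its value at $r=t$. Itô's formula, followed by integration by parts of $\Delta b_{t_k}$, gives
$$\frac d{dr}\mathbb E[b_{t_k}\cdot\phi_r]=\mathbb E\Big[\tfrac12\langle\nabla b_{t_k},\nabla\phi_r\rangle+\phi_r\cdot\nabla b_{t_k}\big(F_r+b_r-\tfrac12\omega_r\big)\Big].$$
The right side is $O(\sqrt d\,\|\nabla\phi_r\|+\beta\|\phi_r\|)$. Jensen's inequality gives $\|\phi_r\|\le\|\nabla\varphi(X_t)\|$. Lemma 5, applied to each component, gives $\|\nabla\phi_r\|\lesssim\|\nabla^2\varphi(X_t)\|$. Integration over $r$ proves (6) for $\theta'$, with constant $\beta h\le\delta$.

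*The term $\nabla\psi$.* From here on, all norms and operators refer to $\rho=\rho_t$. By (2),
$$\psi=\operatorname{div}_\rho U+\psi_1+\psi_2,$$
where
$$U=\int_{t_k}^tF_r\,dr,\qquad \psi_1=\int_{t_k}^t\Big(\tfrac12\operatorname{div}_\rho b_r+F_r\cdot(b_r-\omega)\Big)dr,\qquad \psi_2=\frac12\int_{t_k}^tb_r\cdot(b_r-\omega)\,dr.$$
By (7) and the Lipschitz bound, $\|b_r\|_{L^q(\rho)}\lesssim\beta\sqrt q$. Lemma 3(a,b) therefore gives
$$|U|\le h,\qquad\|\psi_1\|_q+\|\nabla\psi_2\|_q\lesssim q\beta h,\qquad\|\nabla\psi\|_q\lesssim\beta\sqrt q,\qquad\|\mathcal G\psi\|\lesssim\beta.$$
The last bound uses that $\nabla\psi$ is $2$-Lipschitz.

Take $\sigma=(h/\beta)^{2/3}\le1$ and decompose
$$\psi=(\psi-S_\sigma\psi)+S_\sigma\operatorname{div}_\rho U+S_\sigma\psi_1+S_\sigma\psi_2. \tag{8}$$
Apply Lemma 3(d) to the first term and Lemma 3(c) to the others, writing $S_\sigma=S_{\sigma/2}S_{\sigma/2}$ in the second. This gives
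$$\|\nabla\psi\|_q\lesssim\beta\sqrt{\sigma q}+\frac{\sqrt q\,h}\sigma+\frac{q\beta h}{\sqrt\sigma}\lesssim q(\beta^2h)^{1/3},$$
which completes (5).

For (6), use $\|\psi-S_\sigma\psi\|\le\sigma\|\mathcal G\psi\|$ and integrate the first three terms of (8) by parts:
$$\Big|\int\nabla\psi\cdot\nabla\varphi\,d\rho\Big|\lesssim\Big(\sigma\beta+\frac h{\sqrt\sigma}+\beta h\Big)\|\mathcal G\varphi\|+\beta h\|\nabla\varphi\|.$$
We have $\sigma\beta=h/\sqrt\sigma=\delta$, and Lemma 3(a) bounds $\|\mathcal G\varphi\|$. ∎

**Step 1: truncation.** Let $q=c_0(\beta^2hT^{3/2})^{-2/9}$, with $c_0\in(0,1)$ a small absolute constant. We prove
$$\mathrm{Hel}(\rho_T,\mathrm{Law}(Y_T))\lesssim\epsilon\sqrt T+\delta\sqrt{T+\log N}+e^{-q}. \tag{9}$$
Substituting $\beta=CT^2m$ then gives part (i).

If $q<1$, (9) is trivial. Assume $q\ge1$, so that $\beta^2h\le1$. Define
$$\gamma=\frac1{2\sqrt{qT}},\qquad\bar\theta_t=\theta_t\mathbf 1\{|\theta_t|\le\gamma\}.$$
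By (5), $\|\theta_t\|_{2q}\le Cc_0^{3/2}/\sqrt{qT}\le\gamma/e$ when $c_0$ is small. Hence
$$\|\theta_t-\bar\theta_t\|^2\le\gamma^{2-2q}\,\mathbb E|\theta_t|^{2q}\le\gamma^2e^{-2q}. \tag{10}$$
Estimate (5) also gives
$$\sqrt h\,\|\theta_t\|_4\lesssim\delta(\beta^2h)^{1/6}\le\delta. \tag{11}$$

Let
$$Z_t=\exp\Big(\int_0^t\bar\theta\cdot dW-\frac12\int_0^t|\bar\theta|^2dr\Big),\qquad\overline{\mathbb P}=Z_T\mathbb P,\qquad z_k(x)=\mathbb E[Z_{t_k}\mid X_{t_k}=x].$$
Since $\gamma^2T\le1/4$, we have $\|z_k\|_4\le\|Z_{t_k}\|_4\lesssim1$. In particular $D=\max_k\|z_k-1\|$ is finite.

**Step 2: the linear term.** Fix $1\le n\le N$ and $\varphi\in C_b^\infty$ with $\|\varphi(X_{t_n})\|\le1$. Let $v_t(x)=\mathbb E[\varphi(X_{t_n})\mid X_t=x]$. Lemma 5 gives
$$\int_0^{t_n}\|\nabla v_t\|^2dt\le1,\qquad\int_0^{t_n}\min\{1,t_n-t\}\,\|\nabla^2v_t\|^2dt\lesssim1.$$
On $[t_{n-1},t_n]$ use Cauchy–Schwarz and (11). On $[0,t_{n-1}]$ use (6), Cauchy–Schwarz and $\int_h^Tdr/\min\{1,r\}\le T+\log N$. The result is
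$$\Big|\int_0^{t_n}\mathbb E[\theta_t\cdot\nabla v_t(X_t)]\,dt\Big|\lesssim\delta\sqrt{T+\log N}. \tag{12}$$

**Step 3: the marginals of $\overline{\mathbb P}$.** The covariation of the martingales $Z_t$ and $v_t(X_t)$ gives
$$\mathbb E[(z_n-1)\varphi]=\int_0^{t_n}\mathbb E[Z_t\bar\theta_t\cdot\nabla v_t(X_t)]\,dt.$$
For $t\in[t_k,t_{k+1})$, both $\bar\theta_t$ and $Z_t/Z_{t_k}$ depend only on the path on $[t_k,t]$. By the Markov property we may replace $Z_t$ in the expectation by $z_k(X_{t_k})Z_t/Z_{t_k}$. Now
$$z_k\frac{Z_t}{Z_{t_k}}\bar\theta_t-\theta_t=(z_k-1)\bar\theta_t+z_k\Big(\frac{Z_t}{Z_{t_k}}-1\Big)\bar\theta_t+(\bar\theta_t-\theta_t).$$

The first term has norm at most $\gamma D$, and the third at most $\gamma e^{-q}$. Since $|\bar\theta|\le1$, the conditional fourth moment of $Z_t/Z_{t_k}-1$ given $\mathcal F_{t_k}$ is $O(h^2)$. Hölder's inequality and (11) therefore bound the norm of the second term by $C\delta$.

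Combine these bounds with (12) and $\int\|\nabla v_t\|dt\le\sqrt T$, and take the supremum over $\varphi$ and $n$:
$$D\le C\delta\sqrt{T+\log N}+\gamma\sqrt T\,(D+e^{-q}).$$
As $\gamma\sqrt T\le1/2$, the term containing $D$ can be absorbed. If $\bar\rho_T=z_N\rho_T$ is the terminal law under $\overline{\mathbb P}$, then
$$\mathrm{Hel}(\rho_T,\bar\rho_T)\le\|z_N-1\|\lesssim\delta\sqrt{T+\log N}+e^{-q}. \tag{13}$$

**Step 4: the learned drift.** The drifts under $\widehat{\mathbb P}$ and $\overline{\mathbb P}$ differ by
$$\alpha_t=(\hat b_k-b_{t_k})(X_{t_k})+\theta_t-\bar\theta_t.$$
Let $\zeta=T\wedge\inf\{t:Z_t\ge e\}$. It is defined under all three laws, which are equivalent. By Lemma 1, Assumption 5 and (10), the Hellinger distance $\eta_0$ between $\overline{\mathbb P}$ and $\widehat{\mathbb P}$ on $\mathcal F_\zeta$ satisfies
$$\eta_0^2\le\frac12\int_0^T\mathbb E\big[Z_t\mathbf 1\{t<\zeta\}|\alpha_t|^2\big]dt\le\frac e2\int_0^T\|\alpha_t\|^2dt\lesssim\epsilon^2T+e^{-2q}.$$
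The exponential martingale inequality gives
$$\overline{\mathbb P}(\zeta<T)=e\,\mathbb P(\zeta<T)\le e\,\mathbb P\Big(\sup_t\int_0^t\bar\theta\cdot dW\ge1\Big)\le e^{1-2q}.$$
Moreover, $\widehat{\mathbb P}(\zeta<T)^{1/2}\le\overline{\mathbb P}(\zeta<T)^{1/2}+\eta_0$.

Let $X^\dagger$ equal $X_T$ on $\{\zeta=T\}$ and a cemetery point otherwise. It is $\mathcal F_\zeta$-measurable, so its laws under $\overline{\mathbb P}$ and $\widehat{\mathbb P}$ are within Hellinger distance $\eta_0$. Under either measure, the squared Hellinger distance between the laws of $X_T$ and $X^\dagger$ is at most twice the probability of $\{\zeta<T\}$. Hence
$$\mathrm{Hel}(\bar\rho_T,\mathrm{Law}(Y_T))\lesssim\epsilon\sqrt T+e^{-q}.$$
Together with (13), this proves (9). ∎

#### Part (ii)

The Hellinger bound is trivial for $h>1/2$, so it suffices to prove the KL bound for $h\le1/2$. Put $A=\nabla b$. Differentiating (2) gives
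$$\dot b:=(\partial_t+\mathcal L_t)b=-(\nabla F)^\top b-\nabla\operatorname{div}F,\qquad d\,b_t(X_t)=\dot b\,dt+A\,dW_t. \tag{14}$$
Define $\mathcal I=dT+\int_0^T(\|b_t\|^2+\|\dot b_t\|^2)\,dt$.

**Step 1: $\mathcal I\lesssim T^5m^2$.** In the first case of Assumption 3′, this follows from Lemma 4 and $|\dot b|\le|b|+m$.

In the second case, $F=\lambda x$ and $\dot b=-\lambda b$. Thus $\mathbb Eb_t=e^{-\lambda t}\mathbb Eb_0$ and
$$e^{-\lambda T}\mathbb EX_T-\mathbb EX_0=\mathbb Eb_0\int_0^Te^{-2\lambda t}dt.$$
The integral is at least $2/5$, so $|\mathbb Eb_t|\lesssim m$. The Lipschitz bound then gives $\|b_0\|+\|b_T\|\lesssim m$. Finally,
$$\frac d{dt}\mathbb E[b_t(X_t)\cdot X_t]=\|b_t\|^2+\mathbb E\operatorname{tr}A_t,$$
so $\int_0^T\|b_t\|^2dt\lesssim m^2+dT$.

**Step 2: the derivative of $A$.** We have $(\partial_t+\mathcal L_t)A=\nabla\dot b-A\nabla(F+b)$. Hence
$$\frac d{dt}\|A\|^2=\|\nabla A\|^2+2\mathbb E\langle A,\nabla\dot b\rangle-2\mathbb E\langle A,A\nabla(F+b)\rangle.$$
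The last term is at most $4d$ in absolute value. Integration by parts and Lemma 3(a), applied to each row of $A$, give
$$|\mathbb E\langle A,\nabla\dot b\rangle|\le\|\dot b\|\,(\|\nabla A\|^2+2d)^{1/2}.$$
Use Young's inequality, integrate in time and recall that $\|A\|^2\le d$. This yields
$$\int_0^T\|\nabla A_t\|^2dt\lesssim\mathcal I. \tag{15}$$

**Step 3: one step.** We use the duality between entropy and Hamilton–Jacobi equations, in the manner of Bobkov et al. (2001).

Let $Q_k(x,\cdot)$ be the law at time $t_{k+1}$ of the solution of $d\tilde Y=F_t(\tilde Y)dt+dW$, started at time $t_k$ from $x+hb_{t_k}(x)$. For $\varphi\in C_b^\infty$, set $w_t(y)=\log\mathbb E[e^{\varphi(\tilde Y_{t_{k+1}})}\mid\tilde Y_t=y]$. Then
$$\partial_tw+F\cdot\nabla w+\tfrac12\Delta w=-\tfrac12|\nabla w|^2.$$

Write $\bar t=t_{k+1}-t$, $\Phi_t(x)=x+\bar t\,b_t(x)$ and $J=\nabla\Phi_t=\mathrm{Id}+\bar tA$. By (14),
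$$d\,\Phi_t(X_t)=(F_t+\bar t\,\dot b_t)(X_t)\,dt+J\,dW_t.$$
Put $p=(\nabla w_t)\circ\Phi_t$, so that $\nabla p=(\nabla^2w_t\circ\Phi_t)J$. Since $J$ is symmetric, Itô's formula gives
$$\frac d{dt}\mathbb E\,w_t(\Phi_t(X_t))=-\tfrac12\|p\|^2+\mathbb E\big[p\cdot(F-F\circ\Phi_t+\bar t\,\dot b)\big]+\tfrac12\mathbb E\langle J-J^{-1},\nabla p\rangle.$$

We have $|F-F\circ\Phi_t|\le h|b|$. The operator norm of $J^{-1}$ is at most $2$, so
$$|J-J^{-1}|\le3h\sqrt d,\qquad|\nabla(J-J^{-1})|\le5h|\nabla A|.$$
Integrate the last expectation by parts and apply Lemma 3(a) to each row. The derivative is then at most
$$-\tfrac12\|p\|^2+Ch\|p\|\big(\sqrt d+\|b\|+\|\dot b\|+\|\nabla A\|\big).$$
Maximize over $\|p\|$ and integrate over the step. We obtain
$$\int\varphi\,d\rho_{t_{k+1}}\le\int\log(Q_ke^\varphi)\,d\rho_{t_k}+E_k, \tag{16}$$
where $E_k$ does not depend on $\varphi$, and $\sum_kE_k\lesssim h^2\mathcal I$ by (15). Both $\rho_{t_{k+1}}$ and $Q_k(x,\cdot)$ have densities. Bounded almost-everywhere approximation therefore extends (16) to all bounded measurable $\varphi$.

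**Step 4: the learned drift.** Let $\widehat Q_k$ be the transition kernel of (4). The process $\tilde Y_t-\bar t\,b_{t_k}(x)$ starts at $x$ and has terminal law $Q_k(x,\cdot)$. Its drift differs from that of (4) by at most
$$e_k(x)=|\hat b_k(x)-b_{t_k}(x)|+h|b_{t_k}(x)|.$$
By Lemma 1, $\int(dQ_k/d\widehat Q_k)^2d\widehat Q_k\le\exp(he_k^2)$. Cauchy–Schwarz then gives
$$2\log Q_ke^{\varphi/2}\le\log\widehat Q_ke^\varphi+he_k^2.$$
Apply (16) to $\varphi/2$ to get
$$\int\varphi\,d\rho_{t_{k+1}}\le\int\log(\widehat Q_ke^\varphi)\,d\rho_{t_k}+2E_k+h\|e_k\|^2.$$

For $t$ in the $k$th step, (14) gives $\|b_{t_k}\|^2\lesssim\|b_t\|^2+h\int_{t_k}^{t_{k+1}}\|\dot b_r\|^2dr+hd$. Hence $\sum_kh\|e_k\|^2\lesssim\epsilon^2T+h^2\mathcal I$. Iterating over $k$ and applying Jensen's inequality to the prior yields
$$\int\varphi\,d\rho_T-\log\mathbb Ee^{\varphi(Y_T)}\lesssim\epsilon^2T+h^2\mathcal I.$$
By the Donsker–Varadhan formula, the supremum of the left side over bounded measurable $\varphi$ is $\mathrm{KL}(\rho_T\|\mathrm{Law}(Y_T))$. Step 1 finishes the proof. ∎

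### A.2 Proof of Theorem 4.1

Let $\eta_*=\sup_{i,s,a}\mathrm{Hel}(P_i(\cdot|s,a),\widehat P_i(\cdot|s,a))$. The affinity $\int\sqrt{dP_i\,d\widehat P_i}$ of each pair of transitions is at least $1-\eta_*^2/2$.

The true and simulated trajectories share the initial law and the policy. Integrating from the last stage to the first, their affinity is at least
$$(1-\eta_*^2/2)^{H-1}\ge1-H\eta_*^2/2.$$
Their total variation distance is therefore at most $\sqrt H\,\eta_*$.

Replacing $\widehat R_i$ by $R_i$ changes $\widehat V^\pi$ by at most $H\epsilon_R$, and $|\sum_iR_i|\le HR_{\max}$. Thus
$$|\widehat V^\pi-V^\pi|\le H\epsilon_R+2R_{\max}H^{3/2}\eta_*,$$
and Theorem 4.2 bounds $\eta_*$. ∎

### A.3 Auxiliary Lemmas

The next lemma collects standard tools. Part (a) is the integrated Bochner inequality (Bakry et al., 2014). Part (b) uses the change-of-variables argument familiar on Wiener space (Üstünel and Zakai, 2000). Parts (c) and (d) use the derivative formulas of Bismut and of Elworthy and Li (1994).

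**Lemma 3.** Let $\rho=\rho_t$, $q\ge2$ and $0<\sigma\le1$. All norms are in $L^q(\rho)$ or $L^2(\rho)$.

(a) $\|\operatorname{div}_\rho U\|^2\le\|\nabla U\|^2+2\|U\|^2$.

(b) $\|\omega\|_q\lesssim\sqrt{dq}$. Moreover, let $\beta\ge\sqrt d$, and let $U$ be a $1$-Lipschitz gradient field with $\|U\|_p\lesssim\beta\sqrt p$ for all $p\ge2$. Then $\|\operatorname{div}_\rho U\|_q\lesssim q\beta$.

(c) $\|\nabla S_\sigma\varphi\|_q\lesssim\min\{\|\nabla\varphi\|_q,\ \sigma^{-1/2}\|\varphi\|_q\}$, and $\|S_\sigma\operatorname{div}_\rho U\|_q\lesssim\sqrt{q/\sigma}\,\|U\|_q$.

(d) If $\nabla\varphi$ is $2$-Lipschitz, then $\|\nabla\varphi-\nabla S_\sigma\varphi\|_q\lesssim\sqrt{\sigma dq}+\sigma\|\nabla\varphi\|_q$.

*Proof.* (a) Two integrations by parts give
$$\|\operatorname{div}_\rho U\|^2=\int\big(\operatorname{tr}[(\nabla U)^2]-U^\top\nabla\omega\,U\big)d\rho,$$
and $\omega$ is $2$-Lipschitz.

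(b) Let $U$ be a $1$-Lipschitz gradient field and $|\lambda|\le1/2$. The map $x\mapsto x+\lambda U(x)$ is a diffeomorphism, so
$$\int\rho(x+\lambda U)\det(\mathrm{Id}+\lambda\nabla U)\,dx=1.$$
Use $\log\rho(x+y)\ge\log\rho(x)+\omega(x)\cdot y-|y|^2$, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Then
$$\int\exp\big(\lambda\operatorname{div}_\rho U-\lambda^2(|U|^2+d)\big)d\rho\le1.$$
The choice $U=\omega/2$, $\lambda=1/2$ gives $\int e^{3|\omega|^2/16}d\rho\le e^{3d/4}$, which proves the first claim. The choices $\lambda=\pm1/(2\beta)$ give
$$|\operatorname{div}_\rho U|\le\frac{|U|^2+d}{2\beta}+2\beta E$$
for a nonnegative $E$ with $\rho(E>y)\le2e^{-y}$. This proves the second claim.

(c) The semigroup $S_\sigma$ is that of $d\Xi=\omega(\Xi)d\sigma+\sqrt2\,dW$. The Jacobian $J_\sigma$ of its flow satisfies $\|J_\sigma-\mathrm{Id}\|_{\rm op}\le e^{2\sigma}-1$. The derivative formulas state that
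$$\nabla S_\sigma\varphi(x)=\mathbb E_x[J_\sigma^\top\nabla\varphi(\Xi_\sigma)]=\frac1{\sqrt2\,\sigma}\mathbb E_x\Big[\varphi(\Xi_\sigma)\int_0^\sigma J_r^\top dW_r\Big].$$
The first formula and the invariance of $\rho$ give the bound by $\|\nabla\varphi\|_q$.

In any unit direction, the stochastic integral has quadratic variation $O(\sigma)$, and hence $L^p$ norm $O(\sqrt{p\sigma})$. With $p'$ conjugate to $p\ge2$, Hölder's inequality gives
$$|\nabla S_\sigma\varphi|\lesssim\sqrt{p/\sigma}\,(S_\sigma|\varphi|^{p'})^{1/p'}.$$
Taking $p=2$ gives the bound by $\sigma^{-1/2}\|\varphi\|_q$. Taking $p=q$ gives $\|\nabla S_\sigma\varphi\|_{q'}\lesssim\sqrt{q/\sigma}\,\|\varphi\|_{q'}$, whose dual is the last claim.

(d) The first derivative formula gives
$$|\nabla S_\sigma\varphi-\nabla\varphi|(x)\lesssim\mathbb E_x|\Xi_\sigma-x|+\sigma S_\sigma|\nabla\varphi|(x).$$
In stationarity, $\|\Xi_\sigma-\Xi_0\|_q\lesssim\sigma\|\omega\|_q+\sqrt{\sigma dq}$. Now apply (b). ∎

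**Lemma 4.** Under Assumptions 1–3, $\|b_t\|_q\lesssim T^2m\sqrt q$ for all $t$ and all $q\ge2$.

*Proof.* By Lemma 3(b), it suffices to bound $B=\sup_t\|\tilde b_t\|_q$, which is finite. Fix a unit vector $\mathbf e$, and set
$$K=8T\sqrt d,\qquad X'_t=X_t+K\mathbf e,\qquad D_t=\tilde u_t(X'_t)-\tilde u_t(X_t),\qquad y_t=\tilde b_t(X_t')-\tilde b_t(X_t).$$
Then $|y_t|\le K$ and $|D_t-K\mathbf e\cdot\tilde b_t(X_t)|\le K^2/2$.

By (2), the martingale part of $D$ is $\int y\cdot dW$ and its drift is
$$\Delta\tilde u(X')-\Delta\tilde u(X)+\tfrac12|y|^2+\omega(X)\cdot y+(F(X)-F(X'))\cdot\tilde b(X').$$
This is at most $2d+K^2/2+K|\omega(X)|+2K+2|\tilde b(X)|$ in absolute value.

Let $\mathbf e$ range over a $1/2$-net of the unit sphere with at most $5^d$ points, so that $|x|\le2\max_{\mathbf e}\mathbf e\cdot x$ for all $x$. Each martingale $K^{-1}\int y\cdot dW$ has quadratic variation at most $T$. The maximum of their increments over the net thus has $L^q$ norm $O(\sqrt{T(d+q)})$. It follows that, for all $r,t$,
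$$\|\tilde b_t(X_t)-\tilde b_r(X_r)\|_q\le\frac{4T}KB+CT^2\sqrt{dq}\le\frac B2+CT^2\sqrt{dq}.$$

On the other hand, (3) gives
$$\int_0^T\tilde b_r(X_r)\,dr=X_0-X_T+W_T+\int_0^T(F_r+\omega_r)(X_r)\,dr,$$
whose $L^q$ norm is $O(Tm\sqrt q)$. Averaging the previous bound over $r$ gives $B\le B/2+CT^2m\sqrt q$. ∎

**Lemma 5.** Under Assumptions 1–3, let $\varphi\in C_b^\infty$ and $v_t(x)=\mathbb E[\varphi(X_{t_*})\mid X_t=x]$ for $t\le t_*\le T$. Then $\|\nabla v_r\|\lesssim\|\nabla v_t\|$ whenever $0\le t-r\le1$. Moreover,
$$\int_0^{t_*}\|\nabla v_t\|^2dt\le\|\varphi(X_{t_*})\|^2,\qquad\int_0^{t_*}\min\{1,t_*-t\}\,\|\nabla^2v_t\|^2dt\lesssim\|\varphi(X_{t_*})\|^2.$$

*Proof.* The first integral bound is Itô's isometry. Differentiating $(\partial_t+\mathcal L_t)v=0$ gives
$$\frac d{dt}\|\nabla v\|^2=\|\nabla^2v\|^2-2\mathbb E[\nabla v^\top\nabla(F+b)\nabla v].$$
The term containing $b$ is at most $2\|\nabla v\|^2$ in absolute value. In the term containing $F$, integration by parts removes the derivative from $F$:
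$$\mathbb E[\nabla v^\top\nabla F\,\nabla v]=-\mathbb E\big[F\cdot\big((\mathcal Gv)\nabla v+\nabla^2v\,\nabla v\big)\big].$$
By $|F|\le1$, Lemma 3(a) and Young's inequality,
$$\frac d{dt}\|\nabla v\|^2\ge\tfrac12\|\nabla^2v\|^2-C\|\nabla v\|^2.$$
Gronwall's inequality gives the comparison of gradients. For the second integral bound, multiply by $\min\{1,t_*-t\}$, integrate by parts in time and use the first integral bound. ∎

### A.4 Proof of Theorem 5.1

We first give three one-dimensional bridges on $[0,1]$. In each, $p$ denotes the law of $X_1$ and $\hat p$ the law of $Y_1$. We then turn their errors into errors of policy value.

**Example 1: learning error.** Take $F=b=0$, prior $\mathcal N(0,1)$ and $\hat b_k=\epsilon/\sqrt d$. Then $p=\mathcal N(0,2)$ and $\hat p=\mathcal N(\epsilon/\sqrt d,2)$. Hence $\mathrm{TV}(p,\hat p)\gtrsim\min\{1,\epsilon/\sqrt d\}$.

**Example 2: order one.** Take $F=\tilde u=0$ and $\rho_t=\mathcal N(0,v_t)$ with $v_t=2-t$. Use the exact drift $\hat b_k(x)=-x/v_{t_k}$. The variance $\hat v_k$ of $Y_{t_k}$ satisfies
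$$\frac{\hat v_{k+1}}{v_{t_{k+1}}^2}=\frac{\hat v_k}{v_{t_k}^2}+\frac h{v_{t_{k+1}}^2}.$$
Also $1/v_{t_{k+1}}-1/v_{t_k}=h/(v_{t_k}v_{t_{k+1}})$. Summing both identities and subtracting gives
$$\hat v_N-1=\sum_k\frac{h^2}{v_{t_k}v_{t_{k+1}}^2}\in[h/8,h].$$
Hence $\mathrm{TV}(p,\hat p)\gtrsim h$.

**Example 3: order two thirds.** Let $\kappa>0$ be a small absolute constant. Constants in this example do not depend on $\kappa$. Assume $dh\le\kappa^3$ and put $\ell=(h/\sqrt d)^{1/3}$. Then $h\le\ell^2$ and $\ell\le\kappa$.

Let $\nu_t$ be the density of $\mathcal N(0,v_t)$, where now $v_t=\kappa^{-2}+1-t$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$G_t(x)=\kappa\ell^3\sin^2(\pi t/h)\,\chi(\kappa x)\sin(x/\ell),$$
$$\rho_t=\nu_t+\partial_x(\nu_tG_t),\qquad F_t=-\frac{(\partial_t+\frac12\partial_x^2)(\nu_tG_t)}{\rho_t}.$$

On the support of $G_t$, the derivatives of $\log\nu_t$ are $O(1)$. Thus $\rho_t/\nu_t-1$ and its first two spatial derivatives are $O(\kappa\ell^2)$, $O(\kappa\ell)$ and $O(\kappa)$, respectively. In particular $\rho_t$ is a positive probability density. By construction,
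$$\partial_t\rho=-\tfrac12\partial_x^2\rho-\partial_x(F\rho).$$
So $u=\log\rho$ and $\tilde u=0$ solve (2), with Gaussian endpoints $\nu_0$ and $\nu_1$. Furthermore,
$$b_t(x)=-\frac x{v_t}-\frac{G_t(x)}{\ell^2}+O(\kappa\ell^2),\qquad|\partial_xb_t|\lesssim\kappa,\qquad|F_t|\lesssim\kappa\Big(\frac{\ell^3}h+\ell\Big)\lesssim\frac\kappa{\sqrt d}.$$
For small $\kappa$, a product of at most $d$ copies satisfies Assumptions 1 and 3.

Use the exact drift $\hat b_k=b_{t_k}$. It equals $-x/v_{t_k}$, because $G_{t_k}=0$. Since $\|F_t+b_t\|\lesssim\kappa$, we have $\|X_t-X_{t_k}\|\lesssim\sqrt h$, and so
$$\|\theta_t-\ell^{-2}G_t(X_t)\|\lesssim\kappa^2\sqrt h+\kappa\ell^2\lesssim\kappa^2\ell,\qquad\|\theta_t\|\lesssim\kappa\ell. \tag{17}$$

Let $Z=d\widehat{\mathbb P}/d\mathbb P$. By Lemma 1,
$$Z-1-\int_0^1\theta\,dW=(Z-1-\log Z)-\frac12\int_0^1\theta^2dt.$$
The right side is a difference of two nonnegative variables, each with mean $\frac12\mathbb E\int\theta^2dt$. Hence the left side has $L^1$ norm $O(\kappa^2\ell^2)$.

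Put $w_t(x)=e^{-(1-t)/(2\ell^2)}\cos(x/\ell)$. Itô's formula gives
$$\cos(X_1/\ell)=w_0(X_0)+\int_0^1\partial_xw_t\,dW_t+\int_0^1(F_t+b_t)\,\partial_xw_t\,dt,$$
and the last integral has $L^2$ norm $O(\kappa\ell)$. Combining these estimates with (17),
$$\begin{aligned}\int\cos(x/\ell)\,d(\hat p-p)&=\int_0^1\mathbb E[\theta_t\,\partial_xw_t(X_t)]\,dt+O(\kappa^2\ell^2)\\&=-\kappa\int_0^1\sin^2(\pi t/h)\,e^{-(1-t)/(2\ell^2)}\,\mathbb E[\chi(\kappa X_t)\sin^2(X_t/\ell)]\,dt+O(\kappa^2\ell^2).\end{aligned}$$
The expectation is bounded below by an absolute constant, because $\rho_t\gtrsim\kappa$ on $[-1/\kappa,1/\kappa]$. Since $h\le\ell^2$, the time integral is at least $c\ell^2$. Fixing $\kappa$ small gives
$$\mathrm{TV}(p,\hat p)\ge c\kappa\,(h/\sqrt d)^{2/3}.$$

The same lower bound on $\rho_t$, together with (17), gives $\mathrm{KL}(\mathbb P\|\widehat{\mathbb P})=\frac12\int\|\theta_t\|^2dt\asymp\kappa^2\ell^2$. For $d=1$ this has order $h^{2/3}$, as claimed in Section 5.2.

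**From one coordinate to the policy value.** Fix one of the three examples. The function $x\mapsto\max_{p(E)=x}\hat p(E)-x$ is concave and nonnegative on $[0,1]$, with maximum $\mathrm{TV}(p,\hat p)$. Hence there is a set $E$ with
$$p(E)=\tfrac12,\qquad\hat p(E)=\tfrac12+\eta,\qquad\eta\ge\tfrac12\mathrm{TV}(p,\hat p).$$

Write the state as $s=(y,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$. The block $z$ will store how many coordinates of $y$ have fallen in $E$ so far.

Greedy selection and Hoeffding's inequality give at least $e^{d_2/8}$ points of $\{\pm1\}^{d_2}$ with pairwise squared distances at least $d_2$. Since $d\ge C\log H$, we may choose $\mu_0,\dots,\mu_{Hd}$ among them. Let $j(z)$ be the index of the chosen point nearest to $z$, and define
$$\mathsf c(s)=\min\big\{Hd,\ j(z)+\#\{l:y_l\in E\}\big\},$$
$$P_i(\cdot|s,a)=p^{\otimes d_1}\otimes\mathcal N(\mu_{\mathsf c(s)},2\,\mathrm{Id}),\qquad R_i(s,a)=R_{\max}\mathbf 1\{\mathsf c(s)\ge(i-1)d_1/2\}.$$
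Start at a state with $\mathsf c(s_1)=0$. Actions play no role.

On the block $y$, use independent copies of the example. On the block $z$, use $F=0$, the standard Gaussian prior and the constant drift $\hat b_k=b=\mu_{\mathsf c(s)}$, for which (4) is exact. The reference drift and the prior do not depend on $(i,s,a)$. Assumptions 1–5 hold with $m=C\sqrt d$.

The Gaussian noises $\xi_i=z_{i+1}-\mu_{\mathsf c(s_i)}$ are independent of the blocks $y$ and have the same law in both models. Call the noise sequence good if
$$|\xi_i\cdot(\mu_j-\mu_{j'})|<\tfrac12|\mu_j-\mu_{j'}|^2\qquad\text{for all }i\text{ and all }j\ne j'.$$
It fails to be good with probability at most $2H(Hd+1)^2e^{-d_2/16}$. This is below any prescribed absolute constant when $C$ is large.

Fix $i\ge2$ and put $n=(i-1)d_1$. Given good noise, every stored count is decoded correctly. Thus $\mathsf c(s_i)$ has law $\mathrm{Bin}(n,\frac12)$ in the true model and $\mathrm{Bin}(n,\frac12+\eta)$ in the simulated one. With $k=\lceil n/2\rceil$, Stirling's formula gives
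$$\frac d{dx}\Pr\{\mathrm{Bin}(n,x)\ge k\}=n\binom{n-1}{k-1}x^{k-1}(1-x)^{n-k}\gtrsim\sqrt n\qquad\text{for }0\le x-\tfrac12\le\tfrac1{4\sqrt n}.$$
Given good noise, the simulated expected reward therefore exceeds the true one by at least $cR_{\max}\min\{1,\sqrt n\,\eta\}$.

Given any noise sequence, the reward is a function of $n$ independent indicators of $E$. The affinity argument of Appendix A.2 bounds the difference of expected rewards by $CR_{\max}\min\{1,\sqrt n\,\eta\}$. Noise that is not good therefore cancels at most half of the gain. Summing over $i$ gives
$$\widehat V^\pi-V^\pi\gtrsim R_{\max}H\min\{1,\sqrt{Hd}\;\mathrm{TV}(p,\hat p)\}.$$

Part (i) follows by using whichever of Examples 1 and 3 gives the larger bound. Part (ii) follows in the same way from Examples 1 and 2. ∎
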